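\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\s}{\mathbf{S}}
\newcommand{\opt}{\mathrm{OPT}}

\begin{document}

\title{A Simple Resource-Aware Protocol for Symmetric\\ Network Cost-Sharing Games with Concave Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the price of anarchy (PoA) of resource-aware protocols in symmetric network cost-sharing games with concave cost functions and a finite universe of players. Christodoulou, Gkatzelis, Latifian and Sgouritsa showed that on directed acyclic graphs there is a stable protocol with overcharging whose PoA is at most $2+\varepsilon$, and at most $1+\varepsilon$ when two or more players are present. We give a short proof of this result through a different protocol, in which the highest priority player chases the second highest, who escapes whenever another path is in use. The proof needs no edge weights, no elimination of ties and no analysis of subpaths, and it applies to all graphs, directed or undirected. If no edge has zero cost, the bounds become $2$ and $1$.
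\end{abstract}

\section{Introduction}

In this paper we consider network cost-sharing games \citep{ADKTWR08,CRV10} in which $n$ players each select a path from a common source to a common sink. Every edge incurs a cost that is a concave function of the number of its users, and a protocol tells these users how much to pay. Concavity makes it optimal to send everybody along one path, but selfish players may well agree on the wrong one. With equal sharing, the price of anarchy (PoA) can be as large as $n$.

A \emph{resource-aware} protocol tries to do better with limited information. Each edge knows the graph and all of its cost functions, but it sees only its own users. The best path depends on $n$, and an edge with $\ell$ users cannot tell whether $n=\ell$. The players may therefore split into groups, each of which looks optimal to the edges that it uses. Excluding such equilibria is the main difficulty for the designer.

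\paragraph{Overcharging.}
We allow an edge to collect more than its cost. All that is collected in equilibrium counts toward the social cost, while the benchmark remains the optimum for the true costs. In this model, the main result of \citet[Theorem~10]{CGLS20} is that directed acyclic graphs admit a protocol that always has a pure Nash equilibrium and has PoA at most $2+\varepsilon$, or $1+\varepsilon$ if $n\ge2$. They call their construction the Never-Walk-Alone protocol.

\subsection{Our Results}

We give a simpler proof that such a protocol exists, in the same model and without assuming that the graph is acyclic. As in \citet{CGLS20}, the games are symmetric and the players come from a finite universe.

For \textbf{concave cost functions on any graph} and any $\varepsilon>0$, we obtain a resource-aware protocol with overcharging under which a pure Nash equilibrium always exists, every such equilibrium is an optimal assignment, and the PoA is at most $2+\varepsilon$, or $1+\varepsilon$ if $n\geq2$ (Theorem~\ref{thm:main}). If \textbf{no edge has zero cost}, then both bounds hold with $\varepsilon=0$, and for $n\ge 2$ the equilibrium is unique (Theorem~\ref{thm:positive}).

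The idea is to make two players play tag. On a shared edge the highest priority user pays only a tiny fee, and \emph{the higher the priority of the next user, the smaller the fee}. Let $a$ and $b$ be the first and second players in priority among those present. Then $a$ always wants to copy the path of $b$. Once she has done so, $b$ wants to move to any other path in use, since away from $a$ it is $b$ who pays the tiny fees. The chase can end only when all players use one path. At that point the edges of the path see the true value of $n$, and they can impose a penalty if the path is wrong.

Our protocol is a modification of Never-Walk-Alone, so what we reprove is the guarantee, rather than a statement about their particular cost shares. The structural difference is that their fee depends on the load of the edge and ours on the identity of one of its users. The resource-aware model permits both, although ours is not ``leader-based'' in the sense of their Definition~3.

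\section{Related Work}

The closest work is that of \citet{CGLS20}. We keep three of their ingredients: a lone user pays twice the cost, the highest priority user of a shared edge pays almost nothing, and an edge overcharges if it is not on the optimal path for the load that it sees. The calculation in our Lemma~\ref{lem:stable} and the second case of our Lemma~\ref{lem:unique} follow their Lemmas~7 and~8. They also note that the fee can be deducted from the shares of the other users, as we do.

The simplification lies in how profiles with several paths are excluded. They make the fee a decreasing affine function of the other users' share, so that the top player ranks subpaths in the opposite order from her companions. To keep the fees positive while preserving this reversal, they derive edge weights from a topological order (their Lemma~4). To make the rankings strict, they perturb the costs so that no two subpaths with the same endpoints tie under any loads (Lemma~6). They then show that the top player is never alone (Lemma~5), locate the first point where another player merges into her path, and find a companion who shares her path up to that point (Lemma~9). We replace these four steps by two deviations to another player's entire path. We also replace their exchange argument for the structure of the optimum by a standard averaging argument.

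The design of protocols for good equilibria was initiated by \citet{CRV10} and extended to more general cost functions by \citet{vFH13}. The resource-aware model is due to \citet{CS16}. The idea that each resource should act as if its own users were the only players comes from the protocol of \citet{CGS17} for parallel links. Using two special players to upset unwanted profiles has a precedent in \citet{GPS21}, where two ``enforcers'' are steered across parallel machines by tiny ordered charges. Their enforcers are known in advance to be present, whereas our $a$ and $b$ vary with the instance and are unknown to the edges. We are not aware of any other proof of the result of \citet{CGLS20}.

\section{Preliminaries}

Let $G=(V,E)$ be a directed or undirected graph with $m$ edges, a source $s$, and a sink $t\neq s$ reachable from $s$. A \emph{path} always means the edge set of a simple path from $s$ to $t$. The only fact about graphs that we need is that \emph{no path contains another}.

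Each edge $e$ has a non-decreasing concave cost function $c_e$ with $c_e(0)=0$. In particular,
\begin{equation}\label{eq:avg}
\frac{c_e(n)}{n}\le \frac{c_e(\ell)}{\ell}\qquad\text{for } 1\le \ell\le n.
\end{equation}
The universe of players is $\mathcal N=\{1,\dots,u\}$, and a game is played by a set $N\subseteq\mathcal N$ of $n\geq1$ players.\footnote{The universe is finite in \citet{CGLS20} too: their protocol is defined using the values $c_e(|\mathcal N|)$.} A profile $\s=(S_i)_{i\in N}$ assigns a path to each of them. The load $\ell_e(\s)$ is the number of users of $e$, and the total cost is $C(\s)=\sum_e c_e(\ell_e(\s))$.

\medskip\noindent\textbf{Protocols and Overcharging.}
A protocol chooses functions $\hat c_e\ge c_e$ with $\hat c_e(0)=0$, and divides $\hat c_e(\ell_e(\s))$ into non-negative shares for the users of $e$. Each player pays the sum of her shares, so the total payment is $\hat C(\s)=\sum_e \hat c_e(\ell_e(\s))$.

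\medskip\noindent\textbf{Informational Assumptions.}
A \emph{resource-aware} protocol may be tailored to $G$, $s$, $t$, the cost functions and $\mathcal N$, but not to $N$. Beyond these data, the shares on an edge depend only on the set of its users. Hence a player who moves from a path $P$ to a path $Q$ keeps her shares on $P\cap Q$, and she need only compare her old shares on $P\setminus Q$ with her new shares on $Q\setminus P$.

\medskip\noindent\textbf{Equilibria and Price of Anarchy.}
A profile is a (pure Nash) \emph{equilibrium} if no player can pay strictly less by changing her own path. A protocol is \emph{stable} if each of its games has an equilibrium. Its PoA is at most $\rho$ if $\hat C(\s)\le\rho\min_{\s^*}C(\s^*)$ for every equilibrium $\s$ of every game.

\medskip\noindent\textbf{Global Ordering.}
A larger index means a higher priority. On an edge with at least two users, the one with the largest index is the \emph{leader} and the others are \emph{followers}.

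\section{General Graphs with Concave Cost Functions}

In this section we first identify the optimum. We then present and analyze the protocol for positive costs, and finally reduce the general case to that one.

\subsection{Structure of the Optimal Solution}

\begin{definition}($P_\ell$ and $\opt(\ell)$).
For a path $P$ and a load $\ell\ge1$, let $c(P,\ell)=\sum_{e\in P}c_e(\ell)$. Let $\opt(\ell)=\min_P c(P,\ell)$, and fix any path $P_\ell$ that attains this minimum.
\end{definition}

\begin{lemma}\label{lem:opt}
The minimum total cost with $n$ players is $\opt(n)$.
\end{lemma}

\begin{proof}
Placing everybody on $P_n$ costs $\opt(n)$. By~\eqref{eq:avg}, every profile $\s$ satisfies
\[
C(\s)=\sum_{i\in N}\sum_{e\in S_i}\frac{c_e(\ell_e(\s))}{\ell_e(\s)}\ \ge\ \sum_{i\in N}\frac{c(S_i,n)}{n}\ \ge\ \opt(n).\qedhere
\]
\end{proof}

\subsection{A Protocol with Overcharging for Positive Costs}

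In this subsection we assume that $c_e(1)>0$ for every edge $e$.

\medskip\noindent\textbf{Tag Protocol.}
Let
\[
M=2\sum_{e\in E} c_e(1),\qquad \delta_0=\frac{\min_e c_e(1)}{u},\qquad \delta_j=\frac{\delta_0}{(m+1)^j}\quad\text{for } j\in\mathcal N.
\]
An edge $e$ with $\ell\ge1$ users collects
\[
\hat c_e(\ell)=
\begin{cases}
2c_e(1) & \text{if } \ell=1,\\
c_e(\ell) & \text{if } \ell\ge2 \text{ and } e\in P_\ell,\\
c_e(\ell)+\ell M & \text{if } \ell\ge2 \text{ and } e\notin P_\ell.
\end{cases}
\]
A lone user pays all of it. If $\ell\ge2$, the leader pays the fee $\delta_j$, where $j$ is the \emph{second largest} index among the users of $e$, and each follower pays $(\hat c_e(\ell)-\delta_j)/(\ell-1)$.

\medskip
The protocol is resource-aware, and it has the following two properties.
\begin{itemize}
\item[(A)] $m\delta_j<\delta_{j-1}$ for every $j\in\mathcal N$.
\item[(B)] On every edge, a lone user or a follower pays at least $\delta_0$.
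\end{itemize}
Property (B) holds because $\hat c_e(\ell)\ge c_e(1)\ge u\delta_0\ge\ell\delta_0$, while a leader pays less than $\delta_0$. In particular, all shares are positive.

In the next three lemmas $n\ge2$, and $a>b$ are the two largest indices in $N$.

\begin{lemma}\label{lem:chase}
Whatever paths the other players use, the unique best response of $a$ is the path $S_b$.
\end{lemma}

\begin{proof}
On $S_b$, player $a$ pays $\delta_b$ per edge, so at most $m\delta_b$ in total. Any other path has an edge that $b$ does not use. There $a$ is either alone or accompanied only by players of index at most $b-1$. In both cases, by (A) and (B), this one edge costs her at least $\delta_{b-1}>m\delta_b$.
\end{proof}

\begin{lemma}\label{lem:stable}
The profile in which everybody uses $P_n$ is an equilibrium.
\end{lemma}

\begin{proof}
Player $a$ is playing a best response by Lemma~\ref{lem:chase}. Every other player is a follower on all of $P_n$. If she moves to a path $Q$, she saves at most
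\[
\sum_{e\in P_n\setminus Q}\frac{c_e(n)}{n-1}\ \le\ \sum_{e\in Q\setminus P_n}\frac{c_e(n)}{n-1}\ \le\ \sum_{e\in Q\setminus P_n}2c_e(1),
\]
where we used first $c(P_n,n)\le c(Q,n)$ and then $c_e(n)\le nc_e(1)\le 2(n-1)c_e(1)$. The last sum is what she would pay as the lone user of $Q\setminus P_n$.
\end{proof}

\begin{lemma}\label{lem:unique}
There is no other equilibrium.
\end{lemma}

\begin{proof}
In an equilibrium, $a$ and $b$ use the same path $P$ by Lemma~\ref{lem:chase}, so $b$ is a follower on every edge of $P$. We show that $b$ has a profitable deviation unless everybody uses $P_n$.

\textbf{Some player uses a path $Q\ne P$.} Let $b$ move to $Q$. She saves at least $\delta_0$ on the non-empty set $P\setminus Q$, by (B). Every edge of $Q\setminus P$ has another user and is not used by $a$, so $b$ becomes its leader. Together these edges cost her at most $m\delta_1<\delta_0$.

\textbf{Everybody uses $P$, and $P\neq P_n$.} Let $b$ move to $P_n$. On an edge $e\in P\setminus P_n$ she saves $(c_e(n)+nM-\delta_b)/(n-1)>M$. As the lone user of $P_n\setminus P$ she pays at most $M$.
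\end{proof}

\begin{theorem}\label{thm:positive}
For symmetric games on any graph with concave cost functions such that $c_e(1)>0$ for all $e$, the Tag protocol is stable, each of its equilibria places all players on one optimal path, and its PoA is at most $2$. If $n\ge2$, then the equilibrium is unique and the PoA is $1$.
\end{theorem}

\begin{proof}
If $n=1$, the player pays $2c(P,1)$ for a path $P$. The equilibria are then exactly the optimal paths, and the payment is $2\,\opt(1)$. If $n\ge2$, Lemmas~\ref{lem:stable} and~\ref{lem:unique} show that the unique equilibrium places everybody on $P_n$, where the total payment is $\opt(n)$. Lemma~\ref{lem:opt} completes the proof.
\end{proof}

\subsection{Edges with Zero Cost}

Edges that cost nothing are the only reason for the $\varepsilon$ in the general statement.

\begin{theorem}\label{thm:main}
Let $\varepsilon>0$. For symmetric games on any graph with concave cost functions and a finite universe of players, there is a stable resource-aware protocol with overcharging whose PoA is at most $2+\varepsilon$, and at most $1+\varepsilon$ if $n\ge2$. Each of its equilibria minimizes the true total cost $C$.
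\end{theorem}

\begin{proof}
If $\opt(1)=0$, then by~\eqref{eq:avg} the path $P_1$ is free at every load, and we share the true costs equally. Placing everybody on $P_1$ is an equilibrium. In any equilibrium every player pays $0$, since she could move to $P_1$.

Otherwise, choose $\eta>0$ so that $m\eta$ is smaller than $\frac{\varepsilon}{2}\opt(1)$ and than each of the finitely many positive differences $c(Q,\ell)-\opt(\ell)$, where $Q$ is a path and $1\le\ell\le u$. Apply the Tag protocol to the costs given by $c'_e(0)=0$ and $c'_e(\ell)=c_e(\ell)+\eta$ for $\ell\ge1$. These are non-decreasing, concave and at least $c_e$. By Theorem~\ref{thm:positive} an equilibrium exists, and every equilibrium places all players on a path $P$ that minimizes $c'(P,n)$. Hence
\[
c(P,n)\ \le\ c'(P,n)\ \le\ c'(P_n,n)\ \le\ \opt(n)+m\eta.
\]
By the choice of $\eta$, and since $\opt(1)\le\opt(n)$, this gives both $c(P,n)=\opt(n)$ and $c'(P,n)\le(1+\frac{\varepsilon}{2})\opt(n)$. The total payment is $c'(P,n)$ if $n\ge2$, and twice that if $n=1$.
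\end{proof}

\begin{remark}
The proofs use only that no strategy contains another, and that the cost functions are non-decreasing and satisfy~\eqref{eq:avg}. Both theorems therefore hold for any symmetric game over a finite set of resources with these properties, for example when every player must select a spanning tree.
\end{remark}

\end{document}
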